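\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\jp}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
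\allowdisplaybreaks

\begin{document}

\title{Degenerate Backward SPDEs with Singular Terminal Condition:
Uniqueness and Sharp Gradient Estimates without an Oscillation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a linear-quadratic liquidation problem with random coefficients is governed by a degenerate backward stochastic partial differential equation (BSPDE) with terminal value $+\infty$. Horst, Qiu and Zhang solved this equation for bounded coefficients and a market impact $\eta$ that oscillates little near the terminal time $T$. We remove both restrictions. Suppose that the factor dynamics are Lipschitz, the cost coefficients are measurable, and $\eta$, $1/\eta$ and the risk coefficient grow at most polynomially. Then the BSPDE has exactly one nonnegative, locally square integrable weak solution. If the cost coefficients also satisfy a local Lipschitz condition with polynomially growing constants, the gradient of the solution is locally uniformly of order $(T-t)^{-1}$, which is optimal. Under a relative Lipschitz condition we also determine, to leading logarithmic order, how the constant in this estimate depends on the oscillation of $\eta$.
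\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H15, 91G80

{\bf Keywords:} degenerate backward stochastic partial differential equation, singular terminal value, gradient estimate, uniqueness, portfolio liquidation.

\section{Introduction}

Fix a horizon $T>0$ and a filtered probability space $(\Omega,\bar\sF,\{\bar\sF_t\},\bP)$ satisfying the usual conditions. Relative to this filtration, let $W$ be an $m$-dimensional Brownian motion and let $\pi$ be an independent Poisson random measure with intensity $dt\,\mu(dz)$. Here $\mu$ is a finite measure on a Borel set $\cZ\subset\bR^l$. We write $\{\sF_t\}$ for the augmented filtration of $W$, $\sP$ for its predictable $\sigma$-algebra, and $E_t=E[\,\cdot\,|\sF_t]$.

Starting at a time $t<T$, a position $x_s\in\bR$ and a factor $y_s=y^{t,y}_s\in\bR^d$ evolve according to
\begin{equation}\label{state}
x_s=x-\int_t^s\xi_r\,dr-\int_t^s\!\!\int_\cZ\rho_r(z)\,\pi(dr,dz),\qquad
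y_s=y+\int_t^sb_r(y_r)\,dr+\int_t^s\sigma_r(y_r)\,dW_r .
\end{equation}
A control $(\xi,\rho)$ is \emph{admissible} if it is $\{\bar\sF_s\}$-predictable, $E\int_t^T(\xi_s^2+\int_\cZ\rho_s^2\,d\mu)\,ds<\infty$, and $x_T=0$ a.s. The cost and the value function are
\begin{equation}\label{value}
\begin{split}
J_t(x,y;\xi,\rho)&=E_t\int_t^T\Big(\eta_s(y_s)\xi_s^2+\lambda_s(y_s)x_s^2+\int_\cZ\gamma_s(y_s,z)\rho_s(z)^2\,\mu(dz)\Big)ds,\\
V_t(x,y)&=\essinf_{(\xi,\rho)\text{ admissible}}J_t(x,y;\xi,\rho).
\end{split}
\end{equation}
In portfolio liquidation, $\xi$ is the trading rate on an exchange and $\rho$ is the order sent to a dark pool. The random fields $\eta$, $\lambda$ and $\gamma$ measure market impact, risk and adverse selection. The ansatz $V_t(x,y)=u_t(y)x^2$ leads to the BSPDE
\begin{equation}\label{BSPDE}
\left\{\begin{aligned}
-du_t&=\Big[\tr\Big(\tfrac12\sigma_t\sigma_t^*D^2u_t+D\psi_t\sigma_t^*\Big)+b_t^*Du_t+F(t,y,u_t)\Big]dt-\psi_t\,dW_t,\\
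u_T&=+\infty,
\end{aligned}\right.
\end{equation}
on $[0,T)\times\bR^d$, where
\begin{equation}\label{F}
F(t,y,r)=\lambda_t(y)-\frac{r^2}{\eta_t(y)}-\int_\cZ\frac{r^2}{\gamma_t(y,z)+r}\,\mu(dz),\qquad r\ge0.
\end{equation}

Graewe, Horst and Qiu \cite{GHQ} solved a super-parabolic version of \eqref{BSPDE}. The degenerate equation has no smoothing effect, and its infinite terminal value carries no information on $Du$. It was treated by Horst, Qiu and Zhang \cite{HQZ}. They assume that $b,\sigma,\eta,1/\eta,\lambda$ are bounded, and that so are the first derivatives of these functions and the second derivatives of $\sigma$. These are their Conditions (H.1) and (H.2). In addition they require, for some $T_0<T$ and $p_0>2$,
\begin{equation}\tag{H.3}
\essinf_{\Omega\times[T_0,T]\times\bR^d}\eta\ \ge\ \Big(1-\frac1{2p_0}\Big)\esssup_{\Omega\times[T_0,T]\times\bR^d}\eta .
\end{equation}
For each $p\in(2,p_0)$ they bound $(T-t)^\alpha Du_t$ in a weighted $L^p$ space, for some $\alpha\in(1,2)$. Their verification theorem and their uniqueness result, which holds in a weighted $H^{1,p}$ class, need $p_0>2d+2$. With a single factor, the supremum of $\eta$ near $T$ must then be less than $8/7$ times its infimum.

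Other work on the problem mostly uses backward stochastic differential equations (BSDEs) or deterministic PDEs. Singular BSDEs go back to Popier \cite{Popier}. Ankirchner, Jeanblanc and Kruse \cite{AJK} and Kruse and Popier \cite{KP} identified the value with the minimal solution of such an equation. For bounded coefficients, uniqueness for the BSDE can be obtained by verification; see \cite{FSX}. Horst and Xia \cite{HX} allow Lipschitz factor dynamics and costs of polynomial growth. In the Markovian case they obtain a unique continuous viscosity solution of polynomial growth when $\eta\in C^2$ and $\cG\eta/\eta$ is bounded, where $\cG$ is the generator of the factor. They also prove a uniqueness result for a non-Markovian BSDE.

The later estimates on derivatives that we know of rest on an expansion of the solution around $\eta_t/(T-t)$, as developed in \cite{GHS,GP}. Horst, Xia and Zhou \cite{HXZ} use such an expansion in a Markovian model with factor uncertainty. Cacitti-Holland, Denis and Popier \cite{CDP} use it to study the Malliavin derivative and the gradient near $T$. They allow general power costs, but $\eta$ has to be an It\^o process with bounded coefficients that is bounded above and away from zero.

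We show that (H.3) is unnecessary, and that no regularity of $\eta$ in time is needed in its place. For Lipschitz $b,\sigma$ and polynomially bounded $\eta,1/\eta,\lambda$, we prove the following.
\begin{itemize}
\item With merely measurable cost coefficients, \eqref{BSPDE} has exactly one nonnegative, locally square integrable weak solution. Uniqueness requires no Sobolev regularity and no growth condition, either at $T$ or at spatial infinity.
\item Under a local Lipschitz condition on the costs, $(T-t)|Du_t(y)|$ is bounded by a deterministic polynomial in $|y|$, which is a constant in the bounded case. In the notation of \cite{HQZ}, this is the endpoint $\alpha=1$, $p=\infty$.
\item If $\kappa\le\eta\le\Lambda$, $\lambda\le\Lambda$, and the costs satisfy a relative Lipschitz condition, then
\[
|D\log u_t|\le K\exp\Big(L_\sigma\sqrt{2(T-t)\log(\Lambda/\kappa)}\Big).
\]
Here $L_\sigma$ is the Lipschitz constant of $\sigma$, and $K$ does not depend on $\kappa$ or $\Lambda$. The constant in the exponent is best possible.
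\end{itemize}

The proof in \cite{HQZ} needs the damping coefficient $2u/\eta$ of the linearized equation to exceed $\alpha/(T-t)$ pointwise. This fails when $\eta$ oscillates strongly. We replace it by the integrated estimate of Lemma \ref{lem-key}. Its proof uses a geometric mean of the solution and its upper bound, with an exponent that tends to zero at time $T$. The same lemma gives the gradient estimates, uniqueness, and the admissibility of the feedback control.

Section 2 contains the assumptions and the main theorem. Existence and the gradient estimates are proved in Section 3, verification and uniqueness in Section 4, and optimality of the estimates in Section 5. The appendix supplies the facts on linear and truncated BSPDEs that we use.

\section{Preliminaries and Main Result}

\subsection{Notation}

Put $\jp y=(1+|y|^2)^{1/2}$, $B_R=\{|y|\le R\}$ and $\bar\mu=\mu(\cZ)$. The pairing of functions on $\bR^d$ is $\jp{\cdot,\cdot}$, and $H^{k,p}$ denotes the usual Sobolev spaces. Matrices carry the Hilbert--Schmidt norm. We set $\infty\cdot0=0$, and $r^2/(\gamma+r)=0$ if $r=0$ or $\gamma=\infty$. Then $F$ is continuous, concave and nonincreasing in $r\ge0$, continuously differentiable in $r>0$, and
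\begin{equation}\label{F-bounds}
\lambda-\bar\mu r-r^2/\eta\le F(\cdot,\cdot,r)\le\lambda-r^2/\eta .
\end{equation}

The space $\cL^p_{loc}(\tau)$ consists of the $\sP\otimes\sB(\bR^d)$-measurable fields $g$ with $E\int_0^\tau\int_{B_R}|g|^p\,dy\,dt<\infty$ for all $R$. With the growth exponent $n$ of (C.2) below, fix
\[
\theta(y)=(1+|y|^2)^{-q},\quad 2q>13n+d/2,\qquad
\|g\|_0=\|\theta g\|_{L^2},\qquad \|g\|_1^2=\|g\|_0^2+\|Dg\|_0^2 .
\]
Constants called $K$ depend only on $d,m,n,L,T,\bar\mu$ unless stated otherwise. Constants called $C$ may also depend on $\kappa,\Lambda,q$.

Let $\sigma^k$ be the $k$th column of $\sigma$. We sum over repeated indices and define
\begin{align*}
\cG\varphi&=\tfrac12\tr(\sigma\sigma^*D^2\varphi)+b\cdot D\varphi,
& c&=\dv b+\tfrac12\sum_k\big[(\dv\sigma^k)^2-\tr\big((D\sigma^k)^2\big)\big],\\
\cA\varphi&=\cG\varphi+(\dv\sigma^k)\,\sigma^k\cdot D\varphi+c\varphi,
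& \cM^k\varphi&=\dv(\sigma^k\varphi).
\end{align*}

\subsection{Assumptions and main result}

We formulate the equation in terms of $\zeta=\psi+\sigma^*Du$, which allows all derivatives to be moved to the test function. Let $b,\sigma$ be Lipschitz, $w\in H^{1,2}_{loc}$, $\psi\in L^2_{loc}$ and $\zeta=\psi+\sigma^*Dw$. Then, for $\varphi\in C_c^\infty(\bR^d)$,
\begin{equation}\label{ibp}
-\jp{\cG w+\sigma^k\cdot D\psi^k,\varphi}=\jp{w,\cA\varphi}+\jp{\zeta^k,\cM^k\varphi},\qquad
\jp{\psi^k,\varphi}=\jp{\zeta^k,\varphi}+\jp{w,\cM^k\varphi}.
\end{equation}
To check the first identity, put $S_k=\sigma^k\cdot D$ and write
\[
-\cG w-S_k\psi^k=\tfrac12S_kS_kw+\tfrac12(S_k\sigma^k)\cdot Dw-b\cdot Dw-S_k\zeta^k .
\]
Then integrate by parts, using $\dv(S_k\sigma^k-\sigma^k\dv\sigma^k)=2(\dv b-c)$. This last relation extends from smooth to Lipschitz $\sigma$ by mollification.

\begin{defn}\label{def}
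Let $f\in\cL^1_{loc}(\tau)$. A pair $(w,\zeta)$ of fields in $\cL^2_{loc}(\tau)$, with $w_t\in L^1_{loc}(\bR^d)$ for all $t$, \emph{solves the equation with source $f$ on $[0,\tau]$} if for every $\varphi\in C_c^\infty(\bR^d)$ the process $\jp{w_t,\varphi}$ is continuous on $[0,\tau]$ and
\begin{equation}\label{weak}
d\jp{w_t,\varphi}=\big[\jp{w_t,\cA_t\varphi}+\jp{\zeta^k_t,\cM_t^k\varphi}-\jp{f_t,\varphi}\big]dt
+\big[\jp{\zeta_t^k,\varphi}+\jp{w_t,\cM_t^k\varphi}\big]dW^k_t .
\end{equation}
A pair $(u,\zeta)$ with $u\ge0$ is a \emph{nonnegative solution} of \eqref{BSPDE} if it solves the equation with source $F(\cdot,\cdot,u)$ on $[0,\tau]$ for every $\tau<T$, and $u_t\to+\infty$ in measure on every set $\Omega\times B_R$ as $t\uparrow T$. The second unknown in \eqref{BSPDE} is the distribution $\psi=\zeta-\sigma^*Du$.
\end{defn}

By \eqref{ibp}, every nonnegative solution in the sense of \cite[Definition 2.1]{HQZ} is a solution in this sense.

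\begin{ass}
The fields $b,\sigma,\eta,\lambda$ are $\sP\otimes\sB(\bR^d)$-measurable, and $\gamma$ is $\sP\otimes\sB(\bR^d)\otimes\sB(\cZ)$-measurable with values in $[0,\infty]$. In the following conditions $L\ge L_\sigma\ge0$, $\Lambda\ge\kappa>0$ and $n\ge0$ are constants, and the inequalities hold for all $(\omega,t,y,y',z)$.
\begin{itemize}
\item[(C.1)] $|b_t(0)|+|\sigma_t(0)|\le L$, \ $|b_t(y)-b_t(y')|\le L|y-y'|$ \ and \ $|\sigma_t(y)-\sigma_t(y')|\le L_\sigma|y-y'|$.
\item[(C.2)] $\kappa\jp y^{-n}\le\eta_t(y)\le\Lambda\jp y^n$ \ and \ $0\le\lambda_t(y)\le\Lambda\jp y^n$.
\item[(C.3)] Each $h\in\{\eta,\lambda,(1+\gamma(\cdot,z))^{-1}\}$ satisfies $|h_t(y)-h_t(y')|\le L\jp y^n\jp{y'}^n|y-y'|$.
\item[(C.4)] Each $h\in\{\eta,\lambda,\gamma(\cdot,z)\}$ satisfies $h_t(y')\le(1+L|y-y'|)\,h_t(y)$.
\end{itemize}
\end{ass}

Conditions (C.1) and (C.2) are always in force. The other two are used only where stated. Note that (C.4) implies (C.3) with $L$ replaced by $L\max(1,\Lambda)$. The next theorem collects Theorems \ref{thm-ex}, \ref{thm-ver}, \ref{thm-uniq} and \ref{thm-sharp}.

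\begin{thm}\label{thm-main}
Assume (C.1) and (C.2).
\begin{itemize}
\item[(i)] BSPDE \eqref{BSPDE} has exactly one nonnegative solution $(u,\zeta)$. It has a version such that a.s.
\begin{equation}\label{u-bounds}
\frac{\kappa\jp y^{-n}}{K(T-t)}\le u_t(y)\le\frac{K\Lambda\jp y^n}{T-t},\qquad (t,y)\in[0,T)\times\bR^d .
\end{equation}
\item[(ii)] For every $t<T$, almost every $y$ and every $x$, we have $V_t(x,y)=u_t(y)x^2$ a.s., and the feedback control
\begin{equation}\label{feedback}
\xi^*_s=\frac{u_s(y_s)\,x_{s-}}{\eta_s(y_s)},\qquad
\rho^*_s(z)=\frac{u_s(y_s)\,x_{s-}}{\gamma_s(y_s,z)+u_s(y_s)}
\end{equation}
is admissible and optimal.
\item[(iii)] Under (C.3), $u$ has a version that is continuous on $[0,T)\times\bR^d$ and locally Lipschitz in $y$, and for this version (ii) holds for every $y$. Almost surely, for all $t<T$ and a.e.\ $y$,
\begin{equation}\label{grad}
|Du_t(y)|\le\frac{C\jp y^{11n}}{T-t}.
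\end{equation}
Moreover,
\begin{equation}\label{zeta}
E\int_0^\tau\|\zeta_t\|_1^2\,dt\le\frac{C}{(T-\tau)^2}\quad(\tau<T),\qquad
E\int_0^T(T-t)^{2\alpha}\|\zeta_t\|_1^2\,dt<\infty\quad(\alpha>1).
\end{equation}
\item[(iv)] Under (C.4), almost surely, for all $t<T$ and a.e.\ $y$,
\begin{equation}\label{loggrad}
|D\log u_t(y)|\le K\exp\Big(L_\sigma\sqrt{2(T-t)\,\Theta(y)}\Big),\qquad
\Theta(y)\triangleq\log\frac{\Lambda\jp y^{2n}}{\kappa}.
\end{equation}
\item[(v)] Already for $n=0$, the order $(T-t)^{-1}$ in \eqref{grad} cannot be lowered, $\alpha=1$ cannot be allowed in \eqref{zeta}, and the factor $L_\sigma$ in \eqref{loggrad}, when positive, cannot be replaced by a smaller one.
\end{itemize}
\end{thm}

\begin{rmk}
Conditions (H.1) and (H.2) of \cite{HQZ} imply (C.1) and (C.2) with $n=0$, so (i) and (ii) hold under these two conditions alone. If $1/(1+\gamma)$ is uniformly Lipschitz in $y$, then (iii) applies too, and $(u,\psi)$ is a solution in the sense of \cite{HQZ}. Since $\theta\psi+\sigma^*D(\theta u)=\theta\zeta+u\,\sigma^*D\theta$, the Sobolev bounds of \cite[Theorem 2.1]{HQZ} then hold for all $p\in[2,\infty)$ and all $\alpha>1$. For $n>0$ we have not optimized the power of $\jp y$ in \eqref{grad}.
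\end{rmk}

\begin{rmk}
The arXiv version of \cite{HQZ} asks only that $\gamma$ be measurable, but some regularity of $\gamma$ is needed for any gradient estimate. Take $d=1$, $b=\sigma=\lambda=0$ and $\eta=\bar\mu=1$. Let $\gamma=0$ for $y>0$ and $\gamma=\infty$ for $y\le0$. The solution is $(e^{T-t}-1)^{-1}$ for $y>0$ and $(T-t)^{-1}$ for $y\le0$. It does not belong to $H^{1,2}_{loc}$.
\end{rmk}

\section{Existence of a nonnegative solution and gradient estimates}

We study \eqref{BSPDE} along the paths of the factor. Let $t<T$ and let $y$ be an $\sF_t$-measurable initial value with finite moments of all orders. Write $y_s=y_s^{t,y}$, $F_s(r)=F(s,y_s,r)$, $\eta_s=\eta_s(y_s)$, and so on. A \emph{solution} of the singular BSDE
\begin{equation}\label{BSDE}
dY_s=-F_s(Y_s)\,ds+Z_s\,dW_s,\quad t\le s<T,\qquad Y_T=+\infty,
\end{equation}
consists of a continuous adapted process $Y\ge0$ and a predictable process $Z$ that satisfy the equation and have the following properties. For each $\tau<T$, we have $E\sup_{s\le\tau}Y_s<\infty$ and $\int_t^\tau|Z_s|^2ds<\infty$ a.s. Along some deterministic sequence $\tau_j\uparrow T$, we have $Y_{\tau_j}\to\infty$ a.s.

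\begin{thm}\label{thm-ex}
BSDE \eqref{BSDE} has a unique solution $Y^{t,y}$. BSPDE \eqref{BSPDE} has a nonnegative solution $(u,\zeta)$ which satisfies \eqref{u-bounds} and, for each $t<T$ and a.e.\ $y\in\bR^d$,
\begin{equation}\label{FK}
u_t(y)=Y^{t,y}_t\ \text{ a.s.},\qquad u_s(y_s^{t,y})=Y_s^{t,y}\ \text{ for a.e. }(\omega,s).
\end{equation}
Under (C.3), $u$ can be chosen continuous in $(t,y)$ and locally Lipschitz in $y$. Then \eqref{FK} holds for every $y$, and \eqref{grad} and \eqref{zeta} hold. Under (C.4), \eqref{loggrad} holds as well.
\end{thm}

Call a process $H$ on $[t,T]$ \emph{tame} if $H_t\ge0$ is $\sF_t$-measurable and
\begin{equation}\label{tame}
dH_s=H_s(a_s\,ds+v_s\cdot dW_s)
\end{equation}
with bounded predictable $a$ and $v$. Products of tame processes are tame, and so are real powers of strictly positive ones. Moreover, $E_s\sup_{r\ge s}H_r$ is at most $H_s$ times a constant that depends only on $T$ and the bounds for $a,v$.

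By (C.1) and It\^o's formula, $\jp{y_s}$ is tame. If $y'_s=y_s^{t,y'}$, then $|y_s-y_s'|^2$ satisfies \eqref{tame} with $|a|\le2L+L^2$ and $|v|\le2L_\sigma$. Hence $|y_s-y'_s|$ is tame with $|v|\le L_\sigma$.

We begin with the usual penalization and a priori bounds, following \cite{Popier,AJK,KP}. Let $F^N$ be $F$ with $\lambda$ replaced by $\lambda\wedge N$ and $r$ by $r^+$, and consider
\begin{equation}\label{BSDE-N}
dY^N_s=-F^N_s(Y^N_s)\,ds+Z^N_s\,dW_s,\qquad Y^N_T=N .
\end{equation}
The driver is continuous and nonincreasing in $r$ and bounded at $r=0$, and $\sup_{|r|\le R}|F^N_s(r)|$ is integrable on $\Omega\times[t,T]$ for each $R$. Under these conditions \cite[Theorem 4.2]{BDHPS} gives a unique square integrable solution.

For such drivers comparison is elementary. If $U$ is a subsolution and $U'$ a supersolution, Tanaka's formula shows that $(U-U')^+$ is a local submartingale. In particular, $0\le Y^N\le N(1+T)$ and $Y^N\le Y^{N+1}$.

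\begin{lem}\label{lem-apriori}
The limit of $Y^N$ solves \eqref{BSDE}. Every solution $Y$ of \eqref{BSDE} satisfies
\begin{equation}\label{Y-bounds}
\frac{\kappa\jp{y_s}^{-n}}{K(T-s)}\le Y_s\le\bar Y_s\triangleq\frac{K\Lambda\jp{y_s}^n}{T-s},\qquad t\le s<T .
\end{equation}
\end{lem}

\begin{proof}
Let $Y$ be $Y^N$ or a solution of \eqref{BSDE}, and let $\tau<T$. By \eqref{F-bounds}, the drift of $(\tau-s)^2Y_s$ is at least $-\eta_s-T^2\lambda_s$. Therefore
\[
(\tau-s)^2Y_s\le E_s\int_s^\tau(\eta_r+T^2\lambda_r)\,dr\le K\Lambda(\tau-s)\jp{y_s}^n .
\]
Letting $\tau\uparrow T$ gives the upper bound.

Next put $P_s=E_s\big[N^{-1}e^{\bar\mu(T-s)}+\int_s^Te^{\bar\mu(r-s)}\eta_r^{-1}dr\big]$. This process has drift $-\bar\mu P-1/\eta$. So the bounded process $U=1/P$ has drift at least $\bar\mu U+U^2/\eta\ge-F^N(U)$, and $U_T=N$. By comparison $Y^N\ge1/P$. Hence $\lim_NY^N$ satisfies the lower bound.

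By dominated convergence, the martingales $Y^N_s+\int_t^sF^N_r(Y^N_r)\,dr$ converge in $L^2$ at each time $\tau<T$. Thus they converge uniformly on $[t,\tau]$ in $L^2$, the integrands $Z^N$ converge, and $\lim_NY^N$ solves \eqref{BSDE}.

Finally, if $Y$ is any solution, then $(Y^N-Y)^+$ is a bounded submartingale that tends to zero along $\tau_j$. So $Y\ge Y^N$ for all $N$, and the lower bound holds for $Y$.
\end{proof}

For a solution $Y$ of \eqref{BSDE} define
\[
\Gamma_s=\exp\Big(\int_t^s\partial_rF_\tau(Y_\tau)\,d\tau\Big)\le1,\qquad
\ell_s=F_s(Y_s)-Y_s\,\partial_rF_s(Y_s)=\lambda_s+\frac{Y_s^2}{\eta_s}+\int_\cZ\frac{\gamma_sY_s^2}{(\gamma_s+Y_s)^2}\,d\mu ,
\]
where the last integrand is zero if $\gamma_s=\infty$. The product $\Gamma\ell$ is the running cost of the feedback control for a unit position, averaged over the Poisson noise. The next lemma, which is the main step of the paper, bounds this cost after multiplication by an arbitrary tame process. Absorbing a covariation by means of a power of the process is a device familiar from the theory of exponential martingales \cite{Kazamaki}. Here the exponent is made to vanish at the singular time.

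\begin{lem}\label{lem-key}
Let $Y$ solve \eqref{BSDE} and let $H$ be tame with $|v|\le\beta$. Then
\begin{align}
E_t\int_t^T\Gamma_sH_s\ell_s\,ds&\le K\,H_tY_t\exp\Big(\beta\sqrt{2(T-t)\,\Theta(y)}\Big),\label{key}\\
E_t\int_t^T\frac{\Gamma_sH_s}{(T-s)^2}\,ds&\le\frac{C\,H_t\jp y^{5n}}{T-t}.\label{key2}
\end{align}
Here $K$ and $C$ also depend on $\beta$ and on the bound for $a$.
\end{lem}

\begin{proof}
We may assume $H_t=1$. The upper bound in \eqref{Y-bounds} satisfies
\[
d\bar Y_s=\bar Y_s\big[(\bar a_s+(T-s)^{-1})\,ds+\bar v_s\cdot dW_s\big],\qquad |\bar a|+|\bar v|\le K .
\]
Let $K_0$ be a constant bound for $|a|+|\bar a|+\beta|\bar v|$. Fix $\varepsilon\in(0,\frac12]$ and set
\[
\varepsilon_s=\varepsilon\Big(\frac{T-s}{T-t}\Big)^{\varepsilon},\qquad
g_s=\int_s^T\Big(K_0+\frac{\beta^2}{2\varepsilon_r}+\frac{\varepsilon_r}{T-r}\Big)dr,\qquad
Q_s=e^{g_s}H_s\,Y_s^{1-\varepsilon_s}\,\bar Y_s^{\varepsilon_s}.
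\]
Then $Q\ge HY$, and
\begin{equation}\label{gt}
g_t=K_0(T-t)+\frac{\beta^2(T-t)}{2\varepsilon(1-\varepsilon)}+1\le\frac{\beta^2(T-t)}{2\varepsilon}+(K_0+\beta^2)T+1 .
\end{equation}
Put $\nu=Z/Y-\bar v$. By It\^o's formula, the drift of $\Gamma Q$ on $[t,T)$ equals $\Gamma Q$ times
\begin{align*}
&\partial_rF_s(Y)-(1-\varepsilon_s)\frac{F_s(Y)}{Y}\\
&\quad+\dot\varepsilon_s\log\frac{\bar Y}{Y}
+\Big[(1-\varepsilon_s)\,v\cdot\nu-\tfrac12\varepsilon_s(1-\varepsilon_s)|\nu|^2\Big]
+a+\varepsilon_s\bar a+v\cdot\bar v+\frac{\varepsilon_s}{T-s}+\dot g_s .
\end{align*}
The logarithmic term is nonpositive, because $\dot\varepsilon\le0$ and $Y\le\bar Y$. The bracket is at most $\beta^2/(2\varepsilon_s)$. By the choice of $g$, the second line is therefore nonpositive. The first line equals
\[
\varepsilon_s\,\partial_rF_s(Y)-(1-\varepsilon_s)\frac{\ell}{Y}\le-\frac{\ell}{2Y}.
\]
Hence $\Gamma_sQ_s+\frac12\int_t^s\Gamma_rH_r\ell_r\,dr$ is a nonnegative local supermartingale on $[t,T)$. By \eqref{Y-bounds} we have $\bar Y_t/Y_t\le K^2e^{\Theta(y)}$. Fatou's lemma and \eqref{gt} give
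\[
E_t\int_t^T\Gamma_sH_s\ell_s\,ds\le2Q_t\le KY_t\exp\Big(\varepsilon\,\Theta(y)+\frac A\varepsilon\Big),\qquad A=\frac{\beta^2(T-t)}2 .
\]
The constant does not depend on $\varepsilon$, and the inequality holds a.s.\ for all rational $\varepsilon\in(0,\frac12]$. If $\Theta(y)\ge4A$, the infimum of the exponent is $2\sqrt{A\Theta(y)}$. Otherwise $\varepsilon=\frac12$ gives an exponent of at most $4A\le2\beta^2T$. This proves \eqref{key}.

By \eqref{Y-bounds} and $\ell\ge Y^2/\eta$, we have $(T-s)^{-2}\le C\jp{y_s}^{3n}\ell_s$. Apply \eqref{key} to the tame process $H_s\jp{y_s}^{3n}$, with its volatility bound $\beta'$. Since $Y_t\le\bar Y_t$ and $\beta'\sqrt{2T\Theta}\le\Theta/2+\beta'^2T$, we obtain \eqref{key2}.
\end{proof}

The discount factor $\Gamma$ belongs to the linearization of \eqref{BSDE}, which also appears in \cite{CDP}. Because $F$ is concave, the linearization controls finite differences from one side.

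\begin{lem}\label{lem-pert}
Let $Y$ and $Y'$ solve \eqref{BSDE} with initial values $y$ and $y'$. Suppose that a predictable process $\delta\ge0$ satisfies
\begin{equation}\label{delta}
F(s,y'_s,Y'_s)-F_s(Y_s)\le\partial_rF_s(Y_s)\,(Y'_s-Y_s)+\delta_s .
\end{equation}
Then $Y'_t-Y_t\le E_t\int_t^T\Gamma_s\delta_s\,ds$.
\end{lem}

\begin{proof}
The drift of $\Gamma(Y'-Y)$ is at least $-\Gamma\delta$. After localization we obtain, for $\tau<T$,
\[
Y'_t-Y_t\le E_t\Big[\Gamma_\tau Y'_\tau+\int_t^T\Gamma_s\delta_s\,ds\Big].
\]
By \eqref{Y-bounds} for $Y'$ and \eqref{key2} with $H_s=\jp{y'_s}^n$, the integral $\int_t^TE[\Gamma_sY'_s]\,(T-s)^{-1}ds$ is finite. Since $(T-s)^{-1}$ is not integrable, $E[\Gamma_\tau Y'_\tau]\to0$ along a sequence $\tau\uparrow T$.
\end{proof}

\begin{cor}\label{cor-lip}
The solution $Y^{t,y}$ of \eqref{BSDE} is unique, and $Y^{t,y}_s=Y_s^{s,y_s}$. Moreover,
\begin{align}
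Y^{t,y'}_t-Y^{t,y}_t&\le C\jp y^{7n}\jp{y'}^{4n}\,\frac{|y-y'|}{T-t}&&\text{under (C.3)},\label{lip1}\\
Y^{t,y'}_t-Y^{t,y}_t&\le K\,Y_t^{t,y}\,|y-y'|\exp\Big(L_\sigma\sqrt{2(T-t)\,\Theta(y)}\Big)&&\text{under (C.4)}.\label{lip2}
\end{align}
\end{cor}

\begin{proof}
By concavity, \eqref{delta} always holds with $\delta_s=|F(s,y'_s,Y'_s)-F(s,y_s,Y'_s)|$. For $y'=y$ this shows that any two solutions agree at time $t$. Their restrictions to $[s,T)$ are solutions with initial data $(s,y_s)$, so they agree at all times.

Assume (C.3) and put $h=1/(1+\gamma)\in[0,1]$. For $r>0$ we have $r^2/(\gamma+r)=r^2h/(1-h+rh)$. The derivative of this expression in $h$ is $r^2/(1-h+rh)^2\le\max(1,r^2)$. Consequently
\begin{equation}\label{F-lip}
|F(s,y,r)-F(s,y',r)|\le C\jp y^{2n}\jp{y'}^{2n}|y-y'|\,(1+r^2).
\end{equation}
Thus $\delta_s\le CH_s(T-s)^{-2}$ with the tame process $H_s=\jp{y_s}^{2n}\jp{y'_s}^{4n}|y_s-y'_s|$. Now \eqref{key2} gives \eqref{lip1}.

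Assume (C.4) and put $k_s=1+L|y_s-y'_s|$. Expression \eqref{F} is nondecreasing in $(\eta,\lambda,\gamma)$ and homogeneous of degree one in $(\eta,\lambda,\gamma,r)$. Together with concavity, this gives
\[
F(s,y'_s,Y'_s)\le k_sF_s(Y'_s/k_s)\le k_s\ell_s+\partial_rF_s(Y_s)\,Y'_s .
\]
So \eqref{delta} holds with $\delta_s=L|y_s-y'_s|\,\ell_s$, and \eqref{key} with $\beta=L_\sigma$ gives \eqref{lip2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ex}]
\emph{Step 1: existence.} Let $(u^N,\zeta^N)$ be the solutions of the truncated BSPDEs in Proposition \ref{prop-N}, with sources $f^N$. By \eqref{N-error} and Lemma \ref{lem-apriori}, for each $t<T$ and a.e.\ $y$ we have a.s.
\[
u^N_t(y)\to Y^{t,y}_t,\qquad f^N_t(y)\to F(t,y,Y_t^{t,y}),\qquad
|u^N_t(y)|\le\frac{C\jp y^{2n}}{T-t},\qquad|f^N_t(y)|\le\frac{C\jp y^{5n}}{(T-t)^2}.
\]
Fix $\tau<T$ and apply \eqref{energy} with $i=0$ on $[0,\tau]$ to $u^N-u^{N'}$. By dominated convergence,
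\[
E\sup_{t\le\tau}\|u^N_t-u^{N'}_t\|_0^2+E\int_0^\tau\|\zeta^N_t-\zeta^{N'}_t\|_0^2\,dt\to0\qquad(N,N'\to\infty).
\]
The limit $(u,\zeta)$ solves the equation with source $F(\cdot,\cdot,u)$ on each $[0,\tau]$. The paths of $u$ are weakly continuous in the Hilbert space with norm $\|\cdot\|_0$. Relation \eqref{FK} follows from \eqref{N-error} and Lemma \ref{lem-occ}.

By \eqref{Y-bounds}, the bounds \eqref{u-bounds} hold a.s.\ for all rational $t$ and a.e.\ $y$. Weak continuity extends them to all $t$. Truncating $u$ at these bounds changes each $u_t$ only on a null set, and makes them hold for all $y$. In particular, the terminal condition is satisfied.

\emph{Step 2: the gradient of $u$.} Assume (C.3). By \eqref{FK}, inequality \eqref{lip1} holds with $u_t(y),u_t(y')$ in place of $Y_t^{t,y},Y_t^{t,y'}$, a.s.\ for all rational $t$ and a.e.\ $(y,y')$. Since the inequality is linear in $u_t$, weak continuity extends it to all $t$. Hence each $u_t$ has a locally Lipschitz representative that satisfies \eqref{grad}. Local equicontinuity in $y$ and weak continuity in $t$ imply joint continuity. Under (C.4), the same argument applied to \eqref{lip2} gives \eqref{loggrad}.

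By \eqref{lip1} at time $s$, the map $y\mapsto Y_s^{t,y}=Y_s^{s,y_s^{t,y}}$ is continuous in probability. Therefore \eqref{FK} extends to every $y$.

\emph{Step 3: the gradient of $\zeta$.} Let $f=F(\cdot,\cdot,u)$. We have $|\partial_rF|\le2r/\eta+\bar\mu$. Together with \eqref{u-bounds}, \eqref{grad} and \eqref{F-lip}, this gives $|f_t|+|Df_t|\le C\jp y^{13n}(T-t)^{-2}$. By the choice of $q$,
\[
\|u_\tau\|_1+\int_0^\tau\|f_t\|_1\,dt\le\frac{C}{T-\tau}.
\]
Proposition \ref{prop-lin} with $i=1$ now gives the first estimate in \eqref{zeta}. The second follows from
\[
\int_0^T(T-t)^{2\alpha}\|\zeta_t\|_1^2\,dt=2\alpha\int_0^T(T-\tau)^{2\alpha-1}\int_0^\tau\|\zeta_t\|_1^2\,dt\,d\tau .\qedhere
\]
\end{proof}

\section{Verification theorem and uniqueness of the solution}

The identification of the value with the limit of the penalized BSDEs follows \cite{AJK,KP}. Since $\eta$ need not be bounded away from zero, we also have to check that the feedback control is square integrable.

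\begin{thm}\label{thm-ver}
For all $t<T$, $x\in\bR$ and $y\in\bR^d$ we have $V_t(x,y)=Y^{t,y}_tx^2$ a.s. Whenever \eqref{FK} holds, the control \eqref{feedback} is admissible and optimal.
\end{thm}

\begin{proof}
Completing squares gives, for $r\ge0$,
\begin{equation}\label{ham}
F_s(r)x^2=\min_{\xi,\rho}\Big\{\eta_s\xi^2+\lambda_sx^2-2rx\xi+\int_\cZ\big[\gamma_s\rho^2+r\big((x-\rho)^2-x^2\big)\big]d\mu\Big\}.
\end{equation}
For $r>0$ the minimum is attained at $\xi=rx/\eta_s$ and $\rho=rx/(\gamma_s+r)$.

Let $(\xi,\rho)$ be admissible, and let $I_s$ be its cost accumulated on $[t,s]$. By restricting to the $\sF_t$-events $\{J_t\le M\}$, we may assume $EI_T<\infty$. It\^o's formula, \eqref{ham} and $F^N\le F$ show that $Y^N_sx_s^2+I_s$ is a local submartingale. It is dominated by an integrable variable, because $Y^N$ is bounded and $E\sup_sx_s^2<\infty$. Since $x_T=0$, we get $Y^N_tx^2\le J_t(x,y;\xi,\rho)$. Letting $N\to\infty$ gives $Y_tx^2\le V_t(x,y)$, where $Y=Y^{t,y}$.

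Now use the control \eqref{feedback} with $Y_s$ in place of $u_s(y_s)$, and let $x^*$ be the resulting position. Then $|\rho^*|\le|x|$ and $|x^*_s|\le|x|\exp(-\int_t^sY_r/\eta_r\,dr)$. By \eqref{Y-bounds},
\[
Y_r/\eta_r\ge C^{-1}\jp{y_r}^{-2n}(T-r)^{-1}.
\]
The paths of the factor are bounded, so $x^*_T=0$. Since $\pi$ is independent of $W$, the exponential formula for Poisson measures gives
\[
E[(x^*_s)^2\,|\,\sF_T]=x^2\exp\Big(-\int_t^s\Big[\frac{2Y_r}{\eta_r}+\int_\cZ\Big(1-\Big(1-\frac{Y_r}{\gamma_r+Y_r}\Big)^2\Big)d\mu\Big]dr\Big)=x^2\Gamma_s .
\]
Therefore, by \eqref{key},
\[
E\int_t^T(\xi^*_s)^2ds\le\frac{x^2}{\kappa}\,E\int_t^T\Gamma_s\jp{y_s}^n\ell_s\,ds<\infty ,
\]
and the control is admissible. Let $I^*$ be its accumulated cost. By \eqref{ham}, $Y_s(x_s^*)^2+I^*_s$ is a nonnegative local martingale on $[t,T)$. Fatou's lemma gives $J_t(x,y;\xi^*,\rho^*)\le Y_tx^2$.
\end{proof}

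It remains to prove uniqueness. A solution in the sense of Definition \ref{def} has no global integrability, so we first derive a polynomial bound from the quadratic absorption term. This is a stochastic form of the local estimates of Keller--Osserman type used in \cite{Brezis} for elliptic equations without conditions at infinity.

\begin{thm}\label{thm-uniq}
Let $(\tilde u,\tilde\zeta)$ be a nonnegative solution of \eqref{BSPDE}, and let $(u,\zeta)$ be the solution of Theorem \ref{thm-ex}. Then a.s.\ $\tilde u_t=u_t$ a.e.\ in $\bR^d$ for all $t<T$, and $\tilde\zeta=\zeta$ a.e.
\end{thm}

\begin{proof}
Fix $t<T$. By Lemma \ref{lem-link}, for a.e.\ $y$ there is a continuous process $Y$ on $[t,T)$ with $Y_t=\tilde u_t(y)$, $Y_s=\tilde u_s(y_s)$ for a.e.\ $(\omega,s)$, and
\[
dY_s=-F_s(Y_s)\,ds+Z_s\,dW_s,\qquad Z_s=\tilde\zeta_s(y_s).
\]
In particular $Y\ge0$. By Lemma \ref{lem-occ}, for a.e.\ $y$ we also have
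\begin{equation}\label{locint}
E\Big[\Big(\int_t^\tau(Y_s^2+|Z_s|^2)1_{B_R}(y_s)\,ds\Big)^{3/4}\Big]<\infty\qquad\text{for all }R\text{ and all }\tau<T .
\end{equation}
We show that, for a.e.\ $y$, the process $Y$ is a solution of \eqref{BSDE}.

\emph{Step 1: the terminal condition.} For each $\tau$ we have $Y_\tau=\tilde u_\tau(y_\tau)$ for a.e.\ $(\omega,y)$. Let $B$ be a ball. Lemma \ref{lem-occ} with a Dirac mass at $\tau$ and H\"older's inequality give
\[
\int_B\bP(Y_\tau\le M)\,dy\le\int_B\bP\Big(\sup_s|y_s^{t,y}|>R\Big)dy+C|B|^{1/4}\Big(\int_{B_R}\bP(\tilde u_\tau(x)\le M)\,dx\Big)^{3/4}.
\]
Let $\tau\uparrow T$ and then $R\to\infty$. It follows that $Y_\tau\to\infty$ in measure on $\Omega\times B$. By a diagonal argument there is a sequence $\tau_j\uparrow T$ such that $Y_{\tau_j}\to\infty$ a.s.\ for a.e.\ $y$.

\emph{Step 2: integrability.} Take a smooth function $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$. Fix $\tau<T$ and $R\ge1$, and put
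\[
g_s=(\tau-s)\chi(y_s/R),\qquad U_s=1+Y_s,\qquad t\le s\le\tau .
\]
Since $b$ and $\sigma$ grow at most linearly, $dg=g^0ds+g^1\cdot dW$ with $|g^0|+|g^1|\le C1_{B_{2R}}(y_s)$, where $C$ does not depend on $R$. The product rule, $g_\tau=0$ and $F\le\lambda$ give
\[
0\le g_sU_s\le\int_s^\tau\big(g\lambda+U|g^0|+|Z||g^1|\big)dr-\int_s^\tau(gZ+Ug^1)\,dW_r .
\]
By \eqref{locint} and the Burkholder--Davis--Gundy inequality, $\sup_s g_sU_s\in L^{3/2}$. Hence the process $\Phi=g^5U^{3/2}$ has an integrable supremum. Its drift is
\[
-\tfrac32g^5U^{1/2}F_s(Y)+\tfrac38g^5U^{-1/2}|Z|^2+\tfrac{15}2g^4U^{1/2}Z\cdot g^1+U^{3/2}\big(5g^4g^0+10g^3|g^1|^2\big).
\]
By Young's inequality, the two middle terms add up to at least $-Cg^3U^{3/2}$. Moreover $-F_s(Y)\ge(U^2/2-1)/(\Lambda\jp{y_s}^n)-\Lambda\jp{y_s}^n$. With $X=g^2U$, the drift is therefore at least
\[
C^{-1}\jp{y_s}^{-n}X^{5/2}-C\jp{y_s}^nX^{3/2}\ge-C'\jp{y_s}^{4n}.
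\]
Since $\Phi_\tau=0$, we obtain $\Phi_s\le C'E_s\int_s^\tau\jp{y_r}^{4n}dr\le C\jp{y_s}^{4n}$. Letting $R\to\infty$ yields
\[
(\tau-s)^5(1+Y_s)^{3/2}\le C\jp{y_s}^{4n},\qquad t\le s<\tau .
\]
As $\tau<T$ is arbitrary, $E\sup_{s\le\tau'}Y_s<\infty$ for every $\tau'<T$.

\emph{Step 3: conclusion.} By Corollary \ref{cor-lip}, $Y=Y^{t,y}$ for a.e.\ $y$. With \eqref{FK}, this gives $\tilde u_t=u_t$ a.e.\ on $\Omega\times\bR^d$. The processes $\jp{\tilde u_t-u_t,\varphi}$ are continuous, so the equality holds a.s.\ for all $t$. Comparing the martingale parts in \eqref{weak} gives $\tilde\zeta=\zeta$.
\end{proof}

\section{Optimality of the gradient estimates}

In this section $d=m=1$, $n=0$, $b=\lambda=0$ and $\gamma=\infty$. In each example $\sigma$ and $\eta$ are bounded and smooth in $y$ with bounded derivatives, and (C.1), (C.2) and (C.4) hold with $L=\max(1,L_\sigma)$.

\begin{thm}\label{thm-sharp}
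\begin{itemize}
\item[(a)] There are coefficients for which $\|Du_t\|_{L^\infty}=(T-t)^{-1}$ for all $t<T$.
\item[(b)] There are coefficients for which $E\int_0^T(T-t)^2\|\zeta_t\|_0^2\,dt=\infty$.
\item[(c)] Given $T,L_\sigma>0$, there are a constant $c_0>0$ and coefficients with arbitrarily large $\Theta=\log(\Lambda/\kappa)$ such that
\[
\|D\log u_0\|_{L^\infty}\ge c_0\,\Theta^{-1/2}\exp\big(L_\sigma\sqrt{2T\Theta}\big).
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) Take $\sigma=0$ and $\eta=2+\sin y$. Then $u_t(y)=(2+\sin y)/(T-t)$.

(b) Take $\sigma=0$ and $t_i=T(1-2^{-i})$. Let $\eta=2$ on $[0,t_1]$ and $\eta=2+\operatorname{sign}(W_{t_i}-W_{t_{i-1}})$ on $(t_i,t_{i+1}]$ for $i\ge1$. By uniqueness, $(u,\zeta)=(Y,Z)$ does not depend on $y$. Suppose that the integral in (b) is finite. Then $e_i=E\int_{t_i}^T(T-t)^2Z_t^2\,dt\to0$. It\^o's formula gives
\[
\frac1{Y_{t_i}}-\int_{t_i}^T\frac{dt}{\eta_t}=-\int_{t_i}^T\frac{Z_t^2}{Y_t^3}\,dt+\int_{t_i}^T\frac{Z_t}{Y_t^2}\,dW_t .
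\]
By \eqref{Y-bounds}, the $L^1$ norm of the right side is at most $C2^{-i}(e_i+\sqrt{e_i})=o(2^{-i})$. On the left side, the integral over $(t_{i+1},t_{i+2}]$ is independent of the remaining terms. It equals $T2^{-i-2}$ or $T2^{-i-2}/3$, each with probability $\frac12$. So the $L^1$ norm of the left side is at least $T2^{-i-2}/3$, a contradiction.

(c) Take $\sigma(y)=L_\sigma\sin y$. For $A\ge1$, let $S$ be the first time at which $AW_s-A^2s/2$ leaves the interval $(-A,\,A^2T/2+AL_\sigma T+A)$. Put
\[
M_s=\exp\big(AW_{s\wedge S}-A^2(s\wedge S)/2\big),\qquad\eta_s(y)=M_s(2+\sin y).
\]
We may take $\kappa=e^{-A}$ and $\Lambda=3\exp(A^2T/2+AL_\sigma T+A)$. Then $\sqrt{2T\Theta}=AT+O(1)$ as $A\to\infty$.

The factor started at $0$ stays there, and $M$ is a bounded martingale. Hence $Y^{0,0}_s=2M_s/(T-s)$ and $u_0(0)=2/T$. For general $y$, trading at the constant rate $x/T$ gives
\[
u_0(y)\le\frac2T+\frac1{T^2}\,E\int_0^TM_s\sin(y_s^{0,y})\,ds .
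\]
The process $y_s^{0,y}/y$ is the stochastic exponential of $L_\sigma\int(\sin y_r/y_r)\,dW_r$. So as $y\to0$, $\sin(y_s^{0,y})/y$ converges in $L^1(\Omega\times[0,T])$ to $\mathcal E_s=\exp(L_\sigma W_s-L_\sigma^2s/2)$. Letting $y\uparrow0$ and using $-\log r\ge1-r$, we find
\[
\|D\log u_0\|_{L^\infty}\ge\frac1{2T}\int_0^TE[M_s\mathcal E_s]\,ds .
\]
Let $\mathbb Q$ be the Girsanov measure under which $W'_s=W_s-L_\sigma s-A(s\wedge S)$ is a Brownian motion on $[0,T]$. Then $E[M_s\mathcal E_s]=E^{\mathbb Q}[e^{AL_\sigma(s\wedge S)}]$. For $s\le S$ we have $\log M_s=AW'_s+(A^2/2+AL_\sigma)s$. Thus $S\ge T$ on the event $\{\sup_{s\le T}|W'_s|<1\}$, whose $\mathbb Q$-probability $p>0$ depends only on $T$. It follows that
\[
\|D\log u_0\|_{L^\infty}\ge\frac{p\,(e^{AL_\sigma T}-1)}{2AL_\sigma T},
\]
which proves (c).
\end{proof}

\appendix

\section{Auxiliary results on degenerate BSPDEs}

For bounded coefficients and $\sigma$ with two bounded derivatives, the Sobolev theory of degenerate BSPDEs and their link to BSDEs are due to Du, Tang and Zhang \cite{DTZ} and Du and Zhang \cite{DZ}. This appendix derives the versions that we need under (C.1).

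Let $\varrho_\varepsilon$ be a standard mollifier supported in $B_\varepsilon$, and let $\chi$ be smooth with $1_{B_1}\le\chi\le1_{B_2}$. For a field $h$ put $h^{(j)}=\chi(\cdot/j)(\varrho_{1/j}*h)$. The fields $b^{(j)}$ and $\sigma^{(j)}$ are bounded, with bounded derivatives of all orders. They satisfy (C.1) with a constant independent of $j$. They converge to $b,\sigma$ locally uniformly, and their first derivatives converge a.e.

\subsection{The link to BSDEs}

The first lemma replaces the equivalence of norms of \cite{BM}. Since $g$ may be correlated with the flow, we use a moment of order less than one.

\begin{lem}\label{lem-occ}
Let $\mathfrak m$ be Lebesgue measure or a Dirac mass on $[t,T]$. For every jointly measurable $g\ge0$ on $\Omega\times[t,T]\times\bR^d$,
\[
\int_{\bR^d}\Big(E\Big[\Big(\int g_s(y_s^{t,y})\,\mathfrak m(ds)\Big)^{3/4}\Big]\Big)^{4/3}dy\le K\,E\int\!\!\int_{\bR^d}g_s(x)\,dx\,\mathfrak m(ds).
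\]
In particular, preimages of null sets under $(\omega,s,y)\mapsto(\omega,s,y_s^{t,y})$ are null.
\end{lem}

\begin{proof}
First take the coefficients $b^{(j)},\sigma^{(j)}$. Then $y\mapsto y^{t,y}_s$ is a flow of diffeomorphisms \cite[Theorem 4.6.5]{Kunita}. Its Jacobian determinant $\Delta$ satisfies $\Delta_t=1$ and $d\Delta=\Delta(c\,ds+\dv\sigma^k\,dW^k)$, with the coefficients evaluated at $y_s$. Thus $E\sup_s\Delta_s^{-3}\le K$ uniformly in $j$ and $y$. By H\"older's inequality, the integrand on the left is at most $KE\int g_s(y_s)\Delta_s\,\mathfrak m(ds)$. A change of variables gives the claim for these coefficients.

As $j\to\infty$, the solutions of the SDE converge uniformly in probability. Fatou's lemma gives the claim for $b,\sigma$ when $g$ is continuous in $x$.

By monotone convergence, it remains to treat bounded $g$ supported in $B_R$, with $y$ restricted to a ball $B$. Consider the finite measure that is the sum of $\bP\otimes\mathfrak m\otimes dx|_{B_{R+1}}$ and the image of $\bP\otimes\mathfrak m\otimes dy|_B$ under the map in the statement. Almost everywhere for this measure, $g$ is a limit of uniformly bounded nonnegative fields that are continuous in $x$ and supported in $B_{R+1}$. Apply Fatou's lemma on the left and dominated convergence on the right.
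\end{proof}

The next proof is a commutator argument in the style of DiPerna and Lions \cite{DL}. Second-order commutators of this kind are used for forward equations in \cite{PS}.

\begin{lem}\label{lem-link}
Let $(w,\zeta)$ solve the equation with source $f$ on $[0,\tau]$, and fix $t<\tau$. For a.e.\ $y$ the process
\[
Y_s=w_t(y)-\int_t^sf_r(y_r^{t,y})\,dr+\int_t^s\zeta_r(y_r^{t,y})\,dW_r,\qquad t\le s\le\tau,
\]
is well defined. For every $s$, we have $Y_s=w_s(y_s^{t,y})$ for a.e.\ $(\omega,y)$. Hence, for a.e.\ $y$, this equality holds for a.e.\ $(\omega,s)$. If $E\int_0^\tau\|\zeta_s\|_0^2\,ds<\infty$, the stochastic integral is a martingale for a.e.\ $y$.
\end{lem}

\begin{proof}
The integrals exist by Lemma \ref{lem-occ}, because the paths of the factor are bounded. We take versions that are jointly measurable in $(\omega,s,y)$.

Write $w^\varepsilon=\varrho_\varepsilon*w$, and similarly for $\zeta$ and $f$. Testing \eqref{weak} with $\varrho_\varepsilon(x-\cdot)$ shows that $w^\varepsilon(x)$ is a semimartingale field that is smooth in $x$. The It\^o--Wentzell formula \cite[Theorem 3.3.1]{Kunita} gives
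\begin{equation}\label{IW}
d\big[w^\varepsilon_s(y_s)\big]=\big(-f^\varepsilon+R^0_\varepsilon w+R^k_\varepsilon\zeta^k\big)(y_s)\,ds+\big(\zeta^{k,\varepsilon}+R_\varepsilon^kw\big)(y_s)\,dW^k_s .
\end{equation}
Here $R^i_\varepsilon h(x)=\int r^i_\varepsilon(x,x')h(x')\,dx'$ for $0\le i\le m$. With $\delta b=b(x)-b(x')$, $\delta\sigma^k=\sigma^k(x)-\sigma^k(x')$, and $\varrho_\varepsilon$ evaluated at $x-x'$, the kernels are
\begin{align*}
r^k_\varepsilon&=\delta\sigma^k\cdot D\varrho_\varepsilon+\dv\sigma^k(x')\,\varrho_\varepsilon,\qquad 1\le k\le m,\\
r^0_\varepsilon&=\tfrac12(\delta\sigma^k)^*D^2\varrho_\varepsilon\,\delta\sigma^k+\big(\delta b+\dv\sigma^k(x')\,\delta\sigma^k\big)\cdot D\varrho_\varepsilon+c(x')\varrho_\varepsilon .
\end{align*}
By (C.1), $|r^i_\varepsilon|\le K\varepsilon^{-d}1_{\{|x-x'|\le\varepsilon\}}$. Identity \eqref{ibp} with $w=1$, $\psi=0$ gives $\int\cA\varphi=\int\cM^k\varphi=0$ for all $\varphi$. Since also $\varrho_\varepsilon*1=1$, it follows that $R^i_\varepsilon1=0$. Hence
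\[
|R^i_\varepsilon h(x)|\le K\varepsilon^{-d}\int_{|x-x'|\le\varepsilon}|h(x')-h(x)|\,dx',
\]
and $R^i_\varepsilon h\to0$ in $\cL^2_{loc}(\tau)$ for every $h\in\cL^2_{loc}(\tau)$.

So the drift field in \eqref{IW} tends to $-f$ in $\cL^1_{loc}(\tau)$, and the diffusion field tends to $\zeta$ in $\cL^2_{loc}(\tau)$. By Lemma \ref{lem-occ}, both integrals in \eqref{IW} converge in measure on every $\Omega\times B_R$. For each fixed $s$ we have $w^\varepsilon_s\to w_s$ a.e., so the same lemma gives $w^\varepsilon_s(y_s)\to w_s(y_s)$ for a.e.\ $(\omega,y)$. This proves the equality.

If $E\int_0^\tau\|\zeta_s\|_0^2\,ds<\infty$, then $(\int_t^\tau|\theta\zeta_s|^2(y_s)\,ds)^{1/2}\in L^{3/2}(\Omega)$ for a.e.\ $y$. Since $\sup_s\theta(y_s)^{-1}\in L^3(\Omega)$, the variable $(\int_t^\tau|\zeta_s(y_s)|^2ds)^{1/2}$ is integrable. This gives the last assertion.
\end{proof}

\subsection{The linear equation}

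We use the following case of \cite[Theorem 2.1 and Corollary 2.2]{DTZ}. Suppose that $b,\sigma$ and their derivatives of all orders are bounded. Suppose also that, for every $l$, the $\sF_\tau$-measurable datum $G$ lies in $L^2(\Omega;H^{l,2})$ and the predictable source $f$ lies in $L^2(\Omega\times[0,\tau];H^{l,2})$. Then
\begin{equation}\label{lin}
-dw=(\cG w+\sigma^k\cdot D\psi^k+f)\,dt-\psi\,dW,\qquad w_\tau=G,
\end{equation}
has a classical solution, and $E\sup_t\|w_t\|^2_{H^{l,2}}+E\int_0^\tau\|\psi_t\|^2_{H^{l,2}}\,dt<\infty$ for every $l$.

\begin{prop}\label{prop-lin}
Let $i\in\{0,1\}$ and $\tau\le T$. Let $G$ be $\sF_\tau\otimes\sB(\bR^d)$-measurable and $f$ predictable, with $E\|G\|_i^2+E\int_0^\tau\|f_s\|_i^2\,ds<\infty$. Then the equation with source $f$ on $[0,\tau]$ has exactly one solution with $w_\tau=G$ and $E\int_0^\tau\|\zeta_s\|_0^2\,ds<\infty$. For $t\le\tau$ it satisfies
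\begin{equation}\label{energy}
E\sup_{t\le s\le\tau}\|w_s\|_i^2+E\int_t^\tau\|\zeta_s\|_i^2\,ds\le C\,E\Big[\|G\|_i^2+\Big(\int_t^\tau\|f_s\|_i\,ds\Big)^2\Big],
\end{equation}
where $C$ depends only on $d,m,L,T,q$.
\end{prop}

\begin{proof}
\emph{Uniqueness.} If $G=0$ and $f=0$, Lemma \ref{lem-link} gives $w_t=0$ a.e.\ for each $t$. Then \eqref{weak} gives $\zeta=0$.

\emph{The estimate for smooth data.} Let $(w,\psi)$ be the classical solution of \eqref{lin} and put $\zeta=\psi+\sigma^*Dw$. By It\^o's formula, $(w^2,2w\psi)$ solves \eqref{lin} with source $2wf-|\zeta|^2$. Testing with $\theta^2$ and using \eqref{ibp} gives
\begin{equation}\label{ito-norm}
\begin{split}
d\|w\|_0^2={}&\big[\|\zeta\|_0^2+\jp{w^2,\cA\theta^2}+2\jp{w\zeta^k,\cM^k\theta^2}-2\jp{wf,\theta^2}\big]dt\\
&+\big[2\jp{w\zeta^k,\theta^2}+\jp{w^2,\cM^k\theta^2}\big]dW^k .
\end{split}
\end{equation}
By (C.1), $|\cA\theta^2|+|\cM^k\theta^2|\le C\theta^2$. So the drift is at least $\frac12\|\zeta\|_0^2-C\|w\|_0^2-2\|w\|_0\|f\|_0$, and the diffusion coefficient is bounded by $C\|w\|_0(\|w\|_0+\|\zeta\|_0)$. Gronwall's lemma and then the Burkholder--Davis--Gundy inequality bound the left side of \eqref{energy} by $CE[\|G\|_0^2+\int_t^\tau\|w\|_0\|f\|_0\,ds]$. Young's inequality gives \eqref{energy} for $i=0$.

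For $i=1$, the pair $(\partial_lw,\partial_l\psi)$ solves \eqref{lin} with source
\[
\partial_lf+\partial_lb\cdot Dw+\partial_l\sigma^{jk}\,\zeta_{(j)}^k,\qquad
\zeta_{(j)}^k\triangleq\partial_j\psi^k+\sigma^k\cdot D\partial_jw=\partial_j\zeta^k-\partial_j\sigma^k\cdot Dw .
\]
Add the identities \eqref{ito-norm} for $w,\partial_1w,\dots,\partial_dw$. The source terms containing $\zeta_{(j)}$ are absorbed by $\sum_j\|\zeta_{(j)}\|_0^2$, and the same argument applies. Only first derivatives of $b$ and $\sigma$ enter the constants.

\emph{Existence.} Let $(w^j,\zeta^j)$ correspond to $b^{(j)},\sigma^{(j)},G^{(j)},f^{(j)}$. The data converge to $G,f$ in the norms of the statement, and \eqref{energy} holds uniformly in $j$. By weak compactness and Mazur's lemma, convex combinations $(\bar w^j,\bar\zeta^j)$ of the tails of this sequence converge to some $(w,\zeta)$ in the norm $(E\int_0^\tau\|\cdot\|_i^2\,ds)^{1/2}$.

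For fixed $\varphi$, the functions $\cA\varphi$ and $\cM^k\varphi$ formed with $b^{(j)},\sigma^{(j)}$ converge boundedly and a.e., with a common compact support. By \eqref{weak}, $\jp{\bar w^j_s,\varphi}$ therefore converges uniformly in $s$, in probability, to a continuous process with terminal value $\jp{G,\varphi}$ and the differential prescribed for $(w,\zeta)$. Along a subsequence this convergence holds a.s.\ for a countable dense set of $\varphi$. By Fatou's lemma, $\liminf_j\sup_s\|\bar w_s^j\|_i<\infty$ a.s. The limits thus define a weakly continuous version of $w$, which satisfies \eqref{weak}. Estimate \eqref{energy} follows by lower semicontinuity.
\end{proof}

\subsection{Truncated BSPDEs}

Let $\hat F^N$ be obtained from \eqref{F} by replacing $(\eta,\lambda,r)$ with $(\eta\vee N^{-3},\ \lambda\wedge N,\ r^+\wedge N(1+T))$. This function is bounded, and it is nonincreasing and uniformly Lipschitz in $r\in\bR$.

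\begin{prop}\label{prop-N}
There is a pair $(u^N,\zeta^N)$ that solves the equation with source $f^N=\hat F^N(\cdot,\cdot,u^N)$ on $[0,T]$, with $u^N_T=N$ and $E\sup_t\|u^N_t\|_0^2+E\int_0^T\|\zeta^N_t\|_0^2\,dt<\infty$. For each $t<T$ and a.e.\ $y$, the solution $Y^N$ of \eqref{BSDE-N} satisfies
\begin{equation}\label{N-error}
|u^N_s(y_s^{t,y})-Y^N_s|\le C\jp{y_s^{t,y}}^{2n}/N ,
\end{equation}
both a.s.\ for $s=t$ and for a.e.\ $(\omega,s)$. The constant does not depend on $N$.
\end{prop}

\begin{proof}
By \eqref{energy} with $i=0$, the successive differences $d^j$ of the Picard iterates satisfy
\[
E\sup_{s\ge t}\|d^{j+1}_s\|_0^2\le C_N\int_t^TE\|d^j_s\|_0^2\,ds .
\]
So the iterates converge, and by \eqref{energy} so do their second components. The limit is the required solution.

By Lemma \ref{lem-link}, for a.e.\ $y$ the process $u^N_s(y_s)$ agrees, at $s=t$ and for a.e.\ $(\omega,s)$, with a solution $\hat Y$ of the BSDE with driver $\hat F^N$ and terminal value $N$. The stochastic integral is a martingale and the driver is bounded, so $\hat Y$ is bounded. Recall that $0\le Y^N\le N(1+T)$. Tanaka's formula and the monotonicity of $\hat F^N$ give
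\[
|\hat Y_s-Y^N_s|\le E_s\int_s^T|\hat F^N-F^N|(r,y_r,Y_r^N)\,dr\le N^2(1+T)^2\,E_s\int_s^T(\eta_r^{-1}-N^3)^+\,dr .
\]
Since $(\eta_r^{-1}-N^3)^+\le N^{-3}\eta_r^{-2}\le N^{-3}\kappa^{-2}\jp{y_r}^{2n}$, estimate \eqref{N-error} follows.
\end{proof}

\end{document}
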